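# Kernel Clustering with Extra Clusters: Lower Bounds and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a kernel bounded by one, approximate kernel *k*-means clusters $n$ points with $nm$ kernel evaluations, and the expected error of its best partition exceeds the optimal $C$-cluster error by at most $Cn/m$. This rate is optimal when exactly $C$ clusters must be returned. We ask how far it can be improved when $\beta C$ clusters are allowed. For $2\le C\le\beta C\le m$ and $n\gtrsim C^{3/2}m^2\log n$, we show that the best worst-case excess error is $(C/\beta+\sqrt C)\,n/m$, up to factors polylogarithmic in $n$. Extra clusters therefore pay in proportion to their number until there are $C^{3/2}$ of them, and then stop paying. Methods that cluster from $m$ columns of the kernel matrix gain at most a factor $O(\log n)$, however the columns are chosen. We also give a relative error version of the algorithm for unbounded kernels. Our bounds count expected kernel evaluations, not running time.

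## 1 Introduction

Large collections of images and documents are often clustered through a kernel, because their groups need not be linearly separable. Evaluating the kernel can cost far more than the clustering. Chitta, Jin, Havens and Jain [1] report about 33,000 seconds for building the kernel matrix of 20,000 images, and 81 seconds for clustering it.

Their *approximate kernel k-means* (aKKm) confines the $C$ centers to the span of $m$ sampled points, called landmarks. It reads $nm$ kernel entries. For kernels bounded by one, the restriction adds at most $Cn/m$ to the expected clustering error. Fernández, Woodruff and Yasuda [2] later proved a lower bound of the same order for every algorithm that returns $C$ clusters.

When the aim is to organize or compress a collection, the number of clusters is often flexible. We let the algorithm return $\beta C$ clusters, and still compare it with the best partition into $C$ clusters. **For $2\le C\le\beta C\le m$ and $n\gtrsim C^{3/2}m^2\log n$, the smallest worst-case excess error attainable with $nm$ evaluations of a bounded kernel is, up to factors polylogarithmic in $n$,**

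$$\frac nm\left(\frac C\beta+\sqrt C\right).$$

The two terms come from different obstacles. In one hard data set, cluster membership shows only in rare nonzero entries. In the other, it is hidden under dense noise. A third data set shows that methods working from $m$ columns, including aKKm and its ensemble version, stay within a logarithmic factor of $Cn/m$.

The nearly matching algorithm decides separately for each point which entries to read. It can miss rare large entries. We show that such entries also bring the point close to some of the extra centers, and that in expectation this repays the loss.

## 2 Background

We review the related work and then define the problem.

### 2.1 Large scale kernel clustering

Musco and Musco [3] find a $(1+\varepsilon)$-approximate partition with $O((nC/\varepsilon)\log(C/\varepsilon))$ kernel evaluations. Wang, Gittens and Mahoney [4] also prove relative error bounds for Nyström approximations, and [5], [6] study their statistical risk. Coresets [7] give good centers after $\tilde O(nC)+\mathrm{poly}(C/\varepsilon)$ evaluations, but the $n$ points must then still be assigned to them.

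The closest work is [2], which proves that $\Omega(nC/\varepsilon)$ evaluations are needed, for large $n$, to return a $(1+\varepsilon)$-approximate partition into $C$ clusters. Its hard points have two nonzero coordinates. Our first construction develops that idea, with a sparsity that grows with $\beta$.

### 2.2 Clustering with extra centers

Extra centers are known to improve the approximation ratios attainable in polynomial time [8], [9]. We know of no earlier result in which they reduce the $nC/\varepsilon$ kernel evaluations by a polynomial factor, and no lower bound that determines how large the reduction can be.

### 2.3 Kernel *k*-means

We identify the points $X=\{x_1,\dots,x_n\}$ with their feature vectors, so that $K_{ij}=\langle x_i,x_j\rangle$. We call $K$ *bounded* if every $K_{ii}\le1$. For a partition $U$ of $[n]$ and a matrix $M$, let

$$g_M(U)=\sum_{I\in U}\frac1{|I|}\sum_{i,j\in I}M_{ij}.$$

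The *clustering error* $\mathcal L(U)=\operatorname{tr}K-g_K(U)$ is the sum of squared distances from the points to their cluster means. Let $\mathcal L^*$ be its minimum over partitions with at most $C$ clusters. The *excess error* of a randomized algorithm is $\mathbb E\mathcal L(U)-\mathcal L^*$.

Let $C'=\beta C\ge C$ be an integer. A *$(\beta,m)$-algorithm* reads entries of $K$ adaptively and returns at most $C'$ clusters. On every bounded $K$ it must read at most $nm$ entries in expectation. The letters $a$ and $A$ denote small and large positive absolute constants, which may differ between statements.

When its objective is minimized exactly, aKKm satisfies [1, Theorem 1 and the proof of Corollary 1]

$$\mathbb E\mathcal L(U)-\mathcal L^*\le Cn/m \tag{1}$$

on bounded kernels. Indeed, let $S$ be the sample and $I$ an optimal cluster. The vector $\frac n{m|I|}\sum_{i\in I\cap S}x_i$ is an admissible center, and its expected squared distance from the mean of $I$ is at most $n/(m|I|)$.

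## 3 Lower Bounds

Throughout this section, $m\ge C\ge2$ are integers. Each hard data set is random and has hidden labels $z_i$ taking at most $C$ values. Its kernel is $K=\theta H+N$, where $H_{ij}=\mathbf 1[z_i=z_j]$ and $N\succeq0$. The partition by labels has $g_K\ge\theta n$, so every $U$ satisfies

$$\mathcal L(U)-\mathcal L^*\ \ge\ \theta n-\theta g_H(U)-g_N(U). \tag{2}$$

We must show that the algorithm cannot recover the labels, and that its extra clusters gain little from $N$. The next lemma reduces the first task to a question about one point.

**Lemma 1.** *Let $(z_i,\omega_i)$, $i\in[n]$, be independent pairs with $z_i$ uniform on $[C]$. Let $K_{ii}=1$, and let $K_{ij}$ be determined by pairs $i$ and $j$. A test of point $i$ knows all the other pairs and adaptively reads $t<n$ distinct off-diagonal entries of row $i$. Write $P_k$ for the law of its answers given $z_i=k$.*

*Suppose that for each $i$, with probability at least $1-p$ over the other pairs, every deterministic test admits a law $P_0$ with $\frac1C\sum_k\mathrm{TV}(P_k,P_0)\le\delta$. Then an algorithm that reads $Q$ entries and returns at most $C'$ clusters satisfies*

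$$\mathbb Eg_H(U)\le C'+n\left(\frac1C+\delta+p\right)+\frac{2\,\mathbb EQ}t .$$

*Proof.* The bound is linear in $\mathbb EQ$, so we may fix the algorithm's random bits. Let $I(i)$ be the cluster containing $i$, and put

$$w_i(k)=\frac{|\{j\in I(i)\setminus\{i\}:z_j=k\}|}{|I(i)|}.$$

Then $\sum_kw_i(k)\le1$ and $g_H(U)\le C'+\sum_iw_i(z_i)$.

Let $Q_i$ count the off-diagonal entries read in row or column $i$, so that $\sum_iQ_i\le2Q$. Given the other pairs, a test can simulate the algorithm until it asks for a $(t+1)$-th such entry. Hence $\bar w_i=w_i\mathbf 1[Q_i\le t]$ is a function of the test's answers. Whenever $P_0$ exists,

$$\frac1C\sum_k\mathbb E_{P_k}\bar w_i(k)\le\frac1C\,\mathbb E_{P_0}\sum_k\bar w_i(k)+\delta\le\frac1C+\delta .$$

Thus $\mathbb Ew_i(z_i)\le1/C+\delta+p+\mathbb EQ_i/t$. Summing over $i$ proves the lemma. ∎

### 3.1 Sparse kernels

**Theorem 1.** *If $n\ge A\beta^3m^2/C$, every $(\beta,m)$-algorithm has excess error at least $a\,Cn/(\beta m)$ on some bounded kernel.*

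*Proof.* Set $r=\lceil16\beta\rceil$, $s=\lceil128mr/C\rceil$ and $\theta=1/s$. Draw $z_i\in[C]$ and words $\omega_i\in[s]^r$ uniformly and independently. With orthonormal vectors $e_{k,j,u}$, let

$$x_i=\frac1{\sqrt r}\sum_{j=1}^re_{z_i,\,j,\,\omega_{ij}} .$$

Thus $K_{ii'}$ is zero if the labels differ. Otherwise it is the fraction of positions in which the two words agree.

Apply Lemma 1 with $t=16m$, taking $P_0$ to be the point mass on all-zero answers. Along the all-zero path, suppose the test compares $x_i$ with $t_k$ points of label $k$. A union bound gives $\mathrm{TV}(P_k,P_0)\le t_kr/s$. We may therefore take $p=0$ and $\delta=tr/(Cs)\le1/8$, which gives

$$\mathbb Eg_H(U)\le C'+3n/4. \tag{3}$$

Next let $\mu_k=\frac1{s\sqrt r}\sum_{j,u}e_{k,j,u}$ and $\psi_i=x_i-\mu_{z_i}$. Since $\|\mu_k\|^2=\langle x_i,\mu_{z_i}\rangle=\theta$, the matrix $N=K-\theta H$ is the Gram matrix of the $\psi_i$. So $g_N(U)$ is at most the sum of the $C'$ largest eigenvalues of $\sum_i\psi_i\psi_i^\top$.

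The matrix $\mathbb E\psi_i\psi_i^\top$ is block diagonal, with one block $\frac1{Cr}(I/s-\mathbf 1\mathbf 1^\top/s^2)$ for each pair $(k,j)$. Its norm is at most $1/(Crs)$. Using $\|\psi_i\|\le1$, we obtain

$$\mathbb Eg_N(U)\le\frac{C'n}{Crs}+\sqrt{C'}\;\mathbb E\Big\|\sum_i(\psi_i\psi_i^\top-\mathbb E\psi_i\psi_i^\top)\Big\|_F\le\frac{\theta n}{16}+\sqrt{C'n}.$$

As $s=O(\beta m/C)$, the hypothesis gives $n\ge256C's^2$. Then $\sqrt{C'n}\le\theta n/16$ and $C'\le n/256$. By (2) and (3), the excess error averaged over the data sets is at least $\theta n/9$. Some data set attains this value. ∎

### 3.2 Noisy kernels

The remaining two bounds use the following construction. Fix an integer $t\ge1$ and a division of $[n]$ into $B$ blocks. Let $D=\lceil2^{20}t\ln^2n\rceil$, and draw $\omega_i\sim\mathcal N(0,I_D/(4D))$ independently of each other and of the labels. Put

$$W_{ij}=\mathbf 1[i,j\text{ in the same block}]\,\langle\omega_i,\omega_j\rangle,\qquad N=W+\operatorname{diag}(1-\theta-\|\omega_i\|^2).$$

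Then $K=\theta H+N$ has unit diagonal. With small probability it is not positive semidefinite. We extend the algorithm to such inputs by letting it return one cluster as soon as its observations fit no bounded kernel.

**Lemma 2.** *Let $n\ge5$ and $1/(64\sqrt{tD})\le\theta\le1/4$.*

*(i) Let $\Omega$ be the event that every set of at most $t$ of the vectors $\omega_i$ has a Gram matrix with spectrum in $[1/16,9/16]$. Then $\Pr(\Omega)\ge1-n^{-3}$, and $K$ is a bounded kernel on $\Omega$.*

*(ii) Suppose $\theta n\ge16C'(B+2)$. If an algorithm returns at most $C'$ clusters and satisfies (3), then its excess error is at least $\theta n/9$ on some bounded kernel.*

The proof is in the appendix. The next bound does not decrease with $\beta$.

**Theorem 2.** *If $n\ge A\beta Cm\ln n$, every $(\beta,m)$-algorithm has excess error at least $a\sqrt C\,n/(m\ln n)$ on some bounded kernel.*

*Proof.* Take $B=1$, independent uniform labels, $t=16m$ and $\theta=\frac1{64}\sqrt{C/(tD)}$. Then $\theta\ge a\sqrt C/(m\ln n)$, so the conditions on $\theta$ in Lemma 2 hold. It remains to prove (3).

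Consider a test of point $i$, and assume that the other vectors satisfy the condition defining $\Omega$. Let $P_0$ be the law of the answers when the term $\theta H$ is removed from row $i$. Let $\Gamma=LL^\top$ be the Cholesky factorization of the Gram matrix of the $t$ vectors $\omega_j$ selected by the test, in the order of selection. Let $u_k\in\{0,1\}^t$ mark those with label $k$, and let $y$ be the vector of answers.

The $j$-th row of $L^{-1}$ and the $j$-th coordinate of $L^{-1}u_k$ are determined by the first $j-1$ answers. Given those answers, $(L^{-1}y)_j$ is Gaussian with variance $1/(4D)$. Its mean is $0$ under $P_0$ and $\theta(L^{-1}u_k)_j$ under $P_k$. By the chain rule,

$$\mathrm{KL}(P_0\|P_k)=2D\theta^2\,\mathbb E_{P_0}\,u_k^\top\Gamma^{-1}u_k\le32D\theta^2\,\mathbb E_{P_0}\|u_k\|^2 .$$

Since $\sum_k\|u_k\|^2=t$, the average over $k$ is at most $32D\theta^2t/C=1/128$. By Pinsker's and Jensen's inequalities, Lemma 1 applies with $\delta=1/16$ and $p=n^{-3}$.

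No entry needs to be read twice, so $\mathbb EQ\le nm+n^2\Pr(\Omega^c)\le nm+1/n$. Lemma 1 now gives (3). ∎

### 3.3 Landmark methods

A *landmark method* selects a list $S\in[n]^m$ by any rule, which may inspect the entire data set at no cost. It then computes its partition from $S$, the columns $K_S$ indexed by $S$, the diagonal of $K$ and its random bits.

This covers aKKm under every sampling strategy compared in [1]. It also covers the two-step method of [1], Nyström clustering with leverage score sampling, and ensembles that use $m$ landmarks in total.

**Theorem 3.** *If $n\ge A\beta Cm\ln n$, every landmark method that returns at most $\beta C$ clusters has excess error at least $a\,Cn/(m\ln n)$ on some bounded kernel.*

*Proof.* Take $B=\lfloor C/2\rfloor$ blocks, each of size at most $2n/B$. Give each point an independent uniform sign, and let its label be its block together with its sign. Set $t=\lceil16m/B\rceil$ and $\theta=1/(64\sqrt{tD})$. Then $\theta\ge aC/(m\ln n)$, so the conditions on $\theta$ in Lemma 2 hold. Again it remains to prove (3).

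Fix the random bits. By assigning each cluster its majority sign, we see that $g_H(U)$ is at most the number of signs predicted correctly by some map $h:[C']\to\{\pm1\}$.

Fix a list $S$ and a map $h$, and condition on the signs and vectors of the points in $S$. Assume that these vectors satisfy the condition defining $\Omega$. Call a point *exposed* if it lies in $S$ or its block contains more than $t$ points of $S$. At most $m+n/8$ points are exposed.

For an unexposed point, the part of its row of $K_S$ inside its block is Gaussian with covariance at least $I/(64D)$. The rest of the row is zero. Changing its sign moves the mean by a vector of squared norm at most $\theta^2t$. The two laws have divergence at most $32D\theta^2t=1/128$, so the best guess of the sign from this row is correct with probability at most $9/16$.

The pairs (sign, row) of the points outside $S$ are independent. Given $K_S$, the predictions are fixed and the signs are independent. Each prediction is no more likely to be correct than the best guess from its own row. Hence the number of correct predictions on unexposed points is stochastically dominated by $\mathrm{Bin}(n,9/16)$. It exceeds $9n/16+n/64$ with probability at most $e^{-n/2048}$.

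Now take a union bound over all $S$ and $h$. As $m\le n/64$, we have $g_H(U)\le23n/32$ except with probability

$$n^m2^{C'}e^{-n/2048}+n^{-3}\le1/32 .$$

Since $g_H(U)\le n$ always, (3) follows. ∎

## 4 Satellite Kernel *k*-means

Suppose that good centers $c_k=\mathbb E_{y\sim\nu_k}y$ are known, where $\nu_1,\dots,\nu_C$ are distributions on a small pool $Y$ of data points. The simplest way to assign a point $x$ is to estimate each $\langle x,c_k\rangle$ by sampling from $\nu_k$. For accuracy $\eta$, this takes about $C/\eta^2$ evaluations.

We first lower the variance by treating the span of some landmarks exactly and sampling only the residual, an idea also used in trace estimation [10]. Rare large residual entries may still be missed. To compensate, we surround each center with $2b$ extra centers, which we call *satellites*.

Let $P$ be the orthogonal projection onto the span of the current landmarks, and write $y^\perp=y-Py$. We allow $m_*$ initial landmarks, called *seeds*, and assume that every point of $X\cup Y$ is within distance $1$ of their span. A bounded kernel needs no seeds. Given an integer $b\ge1$ and $\eta\in(0,1/2]$, let $\ell$ be the least odd integer with $\ell\ge8\ln(C/\eta)$, and set

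$$R=264/b,\qquad m_0=\lceil\sqrt{C\ell}/\eta\rceil,\qquad n_0=\lceil48b+15R/\eta\rceil .$$

We estimate means by two-stage sampling, which goes back to Stein [11]. The *basic estimate* of $\mathbb EZ$ draws $n_0$ copies of $Z$ and computes the mean $V$ of their squares. It then returns the mean of $n_1=n_0+\lceil V/\eta^2\rceil$ fresh copies.

> **Algorithm 1: Satellite Kernel *k*-means**
>
> **Input:** $X$, the seeds, $\nu_1,\dots,\nu_C$, $b$ and $\eta$.
> **Output:** a partition into at most $(2b+1)C$ clusters.
>
> 1. Take as landmarks the seeds, $m_0$ independent uniform points of $X$, and $m_0$ independent points from $\bar\nu=\frac1C\sum_k\nu_k$.
> 2. While $\max_{y\in\operatorname{supp}\nu_k}|\langle c_k,y^\perp\rangle|>R$ for some $k$, add a maximizing $y$ to the landmarks.
> 3. For each $k$, draw $y_{k1},\dots,y_{kb}$ independently from $\nu_k$. Form the family $F_k=\{c_k\}\cup\{c_k\pm Ry_{kj}^\perp:j\in[b]\}$.
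> 4. For each $x\in X$:
>    - For each $k$, let $\hat Z_k$ be the median of $\ell$ independent basic estimates of $\mathbb E_{y\sim\nu_k}\langle x,y^\perp\rangle$. Compute
>    $$\hat f_k=2\langle Px,c_k\rangle+2\hat Z_k-\|c_k\|^2,\qquad G_k=\|x-c_k\|^2-\min_{c\in F_k}\|x-c\|^2 .$$
>    - Choose $\hat k$ maximizing $\hat f_k+G_k/2$, and assign $x$ to the nearest member of $F_{\hat k}$.

The first two steps are analyzed by familiar potential arguments, from greedy approximation [12] and randomly pivoted Cholesky [13].

**Lemma 3.** *Step 2 adds at most $bC$ landmarks. After it,*

$$\mathbb E\Big[\frac1n\sum_{x\in X}\sum_{k}\mathbb E_{y\sim\nu_k}\langle x,y^\perp\rangle^2\Big]\le\frac C{m_0}.$$

*Proof.* Fix $k$ and let $q=\|c_k^\perp\|^2\le1$. This quantity never increases. It equals $\mathbb E_{\nu_k}\langle c_k,y^\perp\rangle$, so the maximum in Step 2 is at least $q$. Each landmark added for $k$ therefore lowers $q$ by at least $\max(q^2,R^2)$. In particular, it raises $1/q$ by at least $1$. After $\lfloor1/R\rfloor$ such additions we have $q<R$, and at most $1/R$ more are possible. The total for $k$ is at most $2/R\le b$.

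Let $\Sigma_1=\frac1n\sum_xx^\perp(x^\perp)^\top$ and $\Sigma_2=\mathbb E_{\bar\nu}\,y^\perp(y^\perp)^\top$. The quantity in brackets is

$$C\operatorname{tr}(\Sigma_1\Sigma_2)\le\frac C2\left(\|\Sigma_1\|_F^2+\|\Sigma_2\|_F^2\right).$$

Adding a uniform point $x$ lowers $\operatorname{tr}\Sigma_1$ by at least $(x^\perp)^\top\Sigma_1x^\perp$, whose expectation is $\|\Sigma_1\|_F^2$. The trace is at most $1$ once the seeds are included, and $\|\Sigma_1\|_F$ never increases. Hence $\mathbb E\|\Sigma_1\|_F^2\le1/m_0$ at the end. The draws from $\bar\nu$ give the same bound for $\Sigma_2$. ∎

The next lemma bounds the effect of missed entries by a quantity that the satellites will recover.

**Lemma 4.** *Let $Z$ have finite support, let $Z_1,\dots,Z_b$ be independent copies, and put*

$$M=\mathbb E\max_{j\le b}|Z_j|\,\mathbf 1[|Z_j|\ge3R].$$

*With probability at least $3/4$, the basic estimate is within $5\eta+66M/b$ of $\mathbb EZ$.*

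*Proof.* Let $T$ be the least number with $T\ge3R$ and $\Pr(|Z|>T)\le1/b$. Let $Z'$ be $Z$ clipped to $[-T,T]$, and let $v=\mathbb EZ'^2$.

Considering the event that exactly one $|Z_j|$ exceeds $T$, we get

$$M\ge b(1-1/b)^{b-1}\,\mathbb E|Z|\mathbf 1[|Z|>T]\ge\frac be\,\mathbb E|Z-Z'| .$$

So the sample mean of $Z-Z'$ has expected absolute error at most $2eM/b$. Its error exceeds $66M/b$ with probability at most $1/12$.

We claim that $v/n_1\le2\eta^2$ with probability at least $11/12$.

- If $v\ge48T^2/n_0$, Chebyshev's inequality applied to the clipped squares gives $\Pr(V<v/2)\le4T^2/(n_0v)\le1/12$. When $V\ge v/2$, we have $n_1\ge v/(2\eta^2)$.
- Otherwise $v<T^2/b$. This forces $T=3R$, because $T>3R$ implies $\Pr(|Z|\ge T)\ge1/b$. Then $v/n_1\le432R^2/n_0^2\le2\eta^2$.

When $v/n_1\le2\eta^2$, the sample mean of $Z'$ errs by more than $5\eta$ with probability at most $2/25$. The three failure probabilities sum to less than $1/4$. ∎

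## 5 Analysis of Satellite Kernel *k*-means

We count the kernel evaluations, bound the clustering error, and then choose the parameters.

### 5.1 Computational complexity

We compute the Gram matrix of the pool and the landmarks once. Each $x$ is compared with the landmarks and the points $y_{kj}$. This takes at most $m_*+2m_0+2bC$ evaluations and determines $Px$, every $G_k$ and the nearest member of each family.

Each sample $\langle x,y^\perp\rangle=\langle x,y\rangle-\langle Px,Py\rangle$ costs one more evaluation. A basic estimate uses at most $2n_0+1+\mathbb EZ^2/\eta^2$ samples in expectation. By Lemma 3, the expected total number of evaluations is

$$O\!\left(n\Big[m_*+\frac{\sqrt{C\ell}}\eta+\frac{C\ell}{b\eta}+bC\ell\Big]+(|Y|+m_*+m_0)^2\right). \tag{4}$$

The square root comes from balancing the $m_0$ landmarks against the sampling cost $C\ell/(m_0\eta^2)$.

### 5.2 Clustering error

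**Theorem 4.** *If every point of $X\cup Y$ is within distance $1$ of the span of the seeds, Algorithm 1 satisfies*

$$\mathbb E\mathcal L(U)\le\sum_{x\in X}\min_k\|x-c_k\|^2+28\eta n .$$

*Proof.* Fix $x$ and the landmarks. Let $f_k=2\langle x,c_k\rangle-\|c_k\|^2$. The squared distance from $x$ to its assigned center is $\|x\|^2-f_{\hat k}-G_{\hat k}$. Replacing the centers by cluster means can only lower the error, so it suffices to show that

$$\mathbb E[f_{\hat k}+G_{\hat k}]\ge\max_kf_k-28\eta .$$

Fix $k$ and let $Z_j=\langle x,y_{kj}^\perp\rangle$. Step 2 ensures that $|\langle c_k,y_{kj}^\perp\rangle|\le R$. The better of the two satellites $c_k\pm Ry_{kj}^\perp$ therefore gives

$$G_k\ge2R\,|\langle x-c_k,y_{kj}^\perp\rangle|-R^2\ge2R|Z_j|-3R^2 .$$

The right side is at least $R|Z_j|$ when $|Z_j|\ge3R$, and $G_k\ge0$ always. Hence $\gamma_k:=\mathbb EG_k\ge RM$, with $M$ as in Lemma 4.

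By Lemma 4 and Hoeffding's inequality, each median misses the accuracy of Lemma 4 with probability at most $e^{-\ell/8}\le\eta/C$. Since $132M/b=RM/2$, with probability at least $1-\eta$ we have

$$|\hat f_k-f_k|\le10\eta+\gamma_k/2\quad\text{for all }k. \tag{5}$$

Condition on estimates satisfying (5). They are independent of the satellites. Taking expectations over the satellites only, put

$$\Lambda=\mathbb E\max_k(\hat f_k+G_k/2).$$

Then $\gamma_k/2\le\Lambda-\hat f_k$ for every $k$, and (5) yields

$$2\hat f_k-\Lambda-10\eta\ \le\ f_k\ \le\ \Lambda+10\eta .$$

Use the left inequality at $\hat k$ and the right one at the best $k$:

$$\mathbb E[f_{\hat k}+G_{\hat k}]\ge2\,\mathbb E[\hat f_{\hat k}+G_{\hat k}/2]-\Lambda-10\eta=\Lambda-10\eta\ge\max_kf_k-20\eta .$$

If (5) fails, we still have $|\hat f_k-f_k|\le4$, because $|\langle x,y^\perp\rangle|\le1$. Then $f_{\hat k}+G_{\hat k}\ge\max_kf_k-8$. This case adds at most $8\eta$ to the expected loss. ∎

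It remains to supply the centers, and aKKm on a subsample does this.

**Corollary 1.** *For a bounded kernel, an integer $b\ge1$ and $\eta\in(0,1/2]$, one can return at most $(2b+1)C$ clusters with excess error $O(\eta n)$. The expected number of kernel evaluations is*

$$O\!\left(n\Big[\frac{\sqrt{C\ell}}\eta+\frac{C\ell}{b\eta}+bC\ell\Big]+\frac{C^3}{\eta^3}\right).$$

*Proof.* For a set $c$ of $C$ centers, let $J(c)=\frac1n\sum_x\min_k\|x-c_k\|^2$. Let $\hat J(c)$ be the same average over $n'=\lceil C^2/\eta^2\rceil$ independent uniform points. For data and centers in the unit ball of a Hilbert space, Biau, Devroye and Lugosi [14] prove that $\mathbb E\sup_c(J(c)-\hat J(c))=O(C/\sqrt{n'})$.

Solve aKKm exactly on this sample with $\lceil C/\eta\rceil$ landmarks, and let $\bar c_k$ be the means of its clusters. Repeat a cluster if there are fewer than $C$. By (1) and the bound just quoted, $\mathbb EJ(\bar c)\le\mathcal L^*/n+O(\eta)$.

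Let $\nu_k$ be the empirical distribution of $\lceil1/\eta\rceil$ independent draws from cluster $k$. As in [15], for every $x$,

$$\mathbb E\|x-c_k\|^2=\|x-\bar c_k\|^2+\mathbb E\|c_k-\bar c_k\|^2\le\|x-\bar c_k\|^2+\eta .$$

This preparation uses $O(C^3/\eta^3)$ evaluations and gives $|Y|=O(C/\eta)$. Theorem 4 and (4) complete the proof. ∎

The exact solution on the subsample may take time exponential in a polynomial of $C/\eta$. All other steps take polynomial time. Theorem 4 applies equally to centers found by a heuristic, provided they are averages over a small pool.

### 5.3 Parameter sensitivity

Let $\mathcal E(\beta,m)$ be the infimum, over $(\beta,m)$-algorithms, of the worst excess error on bounded $n\times n$ kernels.

**Theorem 5.** *If $2\le C\le\beta C\le m$ and $n\ge AC^{3/2}m^2\ln n$, then*

$$\frac a{\ln n}\cdot\frac nm\Big(\frac C\beta+\sqrt C\Big)\ \le\ \mathcal E(\beta,m)\ \le\ A\ln^2m\cdot\frac nm\Big(\frac C\beta+\sqrt C\Big).$$

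*Proof.* For the lower bound, use Theorem 1 if $\beta\le\sqrt C$ and Theorem 2 otherwise. The hypothesis on $n$ covers both cases.

For the upper bound, fix a large constant $A_0$. If $\beta<3$ or $m<A_0C\ln m$, then $\beta=O(\ln m)$ and (1) suffices. Otherwise set

$$b=\Big\lfloor\min\Big(\frac\beta3,\frac m{A_0C\ln m}\Big)\Big\rfloor,\qquad\eta=\frac{A_0\ln m}m\Big(\frac Cb+\sqrt C\Big).$$

Then $b\ge1$ and $(2b+1)C\le\beta C$. Since $m/C\ge\beta$, we also have $b\ge\beta/(2A_0\ln m)$. So an excess error of $O(\eta n)$ meets the claimed bound.

If $\eta>1/2$, any partition achieves this. Otherwise apply Corollary 1, where $\ell=O(\ln m)$. Each of its four cost terms is $O(nm/A_0)$, the last because $n\ge C^{3/2}m^2$. Their sum is at most $nm$ when $A_0$ is large enough. ∎

For example, take $\beta=\lceil\sqrt C\rceil$ in Theorem 5. Up to logarithmic factors, Algorithm 1 has excess error $\sqrt C\,n/m$, whereas Theorem 3 holds every landmark method to $Cn/m$.

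The saving persists for relative error and unbounded kernels. Here $\tilde O$ hides powers of $\log(nC/\varepsilon)$.

**Theorem 6.** *Let $K$ be any positive semidefinite matrix, $C\ge2$, $\varepsilon\in(0,1/2]$ and $b\ge1$ an integer. One can return $O(bC\log n\log(C/\varepsilon))$ clusters with $\mathbb E\mathcal L(U)\le(1+\varepsilon)\mathcal L^*$. The expected number of kernel evaluations is*

$$\tilde O\!\left(n\Big[\frac{\sqrt C}\varepsilon+\frac C{b\varepsilon}+bC\Big]+\mathrm{poly}(C/\varepsilon)\right).$$

The proof is in the appendix. On bounded kernels $\mathcal L^*\le n$, so relative error $\varepsilon$ implies excess error at most $\varepsilon n$, and Theorems 1 and 2 apply. Suppose that $\varepsilon\le a$, $n\ge(C/\varepsilon)^A$ and $A\ln n\ln(C/\varepsilon)\le\beta\le\varepsilon^{-1/2}$. Then a $(1+\varepsilon)$-approximation in expectation with $\beta C$ clusters takes $\tilde\Theta\big(n(C/\beta+\sqrt C)/\varepsilon\big)$ evaluations. With $C$ clusters, the known bound is $\tilde\Theta(nC/\varepsilon)$ [2], [3].

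## 6 Conclusions

For bounded kernels, large $n$ and at most $m$ output clusters, a factor $\beta$ of extra clusters improves the $Cn/m$ guarantee of approximate kernel *k*-means by a factor $\min(\beta,\sqrt C)$ and no more, up to logarithms. No choice of $m$ kernel columns gains more than a logarithmic factor.

We have not determined the logarithmic factors, the rate for smaller $n$, or the rate when $m<C^{3/2}$ and more than $m$ clusters are returned. The constants have not been optimized, and Algorithm 1 has not been tested experimentally.

## Appendix

We use the following published results.

**Lemma 5** ([16, Theorem II.13]). *Let a $D\times j$ matrix, $j\le D$, have independent standard Gaussian entries. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt j+u$ of $\sqrt D$.*

**Lemma 6** ([17]). *The $C$ data points chosen by k-means++ seeding have expected clustering error at most $8(\ln C+2)\mathcal L^*$. The seeding needs only the distances from all points to the chosen ones.*

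**Lemma 7** ([7, Theorem 3.1]). *Using $\tilde O(nC)$ kernel evaluations, one can construct a positively weighted subset of $\mathrm{poly}(C/\eta)$ points. With at least constant probability, it preserves the clustering error of every set of $C$ centers within a factor $1\pm\eta$.*

**Proof of Lemma 2.** Apply Lemma 5 with $u=\sqrt D/4$ to every set of at most $t$ vectors, noting that $\sqrt t\le\sqrt D/4$. After scaling, the singular values lie in $[1/4,3/4]$. The failure probability is at most $2(n+1)^te^{-D/32}\le n^{-3}$. On $\Omega$, the diagonal matrix $N-W$ has entries in $[0,1]$, and $W\succeq0$ always. This proves (i).

For (ii), fix a partition $U$ with at most $C'$ clusters. Splitting its clusters along the blocks cannot decrease $g_W$. After the split, $4Dg_W$ is chi-square with at most $C'BD$ degrees of freedom. We have $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, and there are at most $n^n$ partitions. By Jensen's inequality,

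$$\mathbb E\max_Ug_W(U)\le\frac1D\ln\big(n^n2^{C'BD/2}\big)\le\frac{n\ln n}D+C'B\le\frac{\theta n}{16}+C'B .$$

The last step uses $\theta D\ge\sqrt{D/t}/64\ge16\ln n$.

Let $\Delta=\theta n-\theta g_H(U)-g_W(U)-C'$ for the returned partition $U$. By (3),

$$\mathbb E\Delta\ge\frac{\theta n}4-\frac{\theta n}{16}-C'(B+2)\ge\frac{\theta n}8 .$$

Since $\Delta\le\theta n$ always, $\mathbb E[\Delta\mathbf 1_\Omega]\ge\theta n(1/8-n^{-3})\ge\theta n/9$. On $\Omega$ we have $g_N(U)\le g_W(U)+C'$, so (2) gives $\mathcal L(U)-\mathcal L^*\ge\Delta$. Some kernel in $\Omega$ therefore has excess error at least $\theta n/9$. ∎

**Proof of Theorem 6.** Put $\eta=\varepsilon/(700(\ln C+2))$. Choose seeds by Lemma 6, using $O(nC)$ evaluations. Let $d(x)$ be the distance from $x$ to its nearest seed, and let $\Phi=\sum_xd(x)^2$. If $\Phi=0$, return the partition by nearest seed.

Otherwise group the points by scale, as in [18]. Let $\rho_j=2^j\Phi/n$, and place $x$ in $X_j$ for the least $j\ge0$ with $d(x)^2\le\rho_j$. There are $O(\log n)$ groups, and $\sum_j\rho_j|X_j|\le3\Phi$. If $\mathcal L_j^*$ is the optimal $C$-cluster error of $X_j$, then $\sum_j\mathcal L_j^*\le\mathcal L^*$.

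For each group, apply Lemma 7 independently $O(\log(1/\eta))$ times and solve each weighted instance exactly. The resulting centers are weighted means of the selected points. Collect all of them, together with the seeds.

With probability at least $1-\eta$, these $O(C\log(1/\eta))$ centers have error at most $(1+4\eta)\mathcal L_j^*$ on $X_j$. Their error is always at most $\sum_{x\in X_j}d(x)^2$.

Run Algorithm 1 on $X_j$ with these centers, the seeds and the kernel $K/\rho_j$. After this rescaling, every point of $X_j$ is within distance $1$ of a seed. Return the union of the partitions. By Theorem 4 and Lemma 6,

$$\mathbb E\mathcal L(U)\le(1+4\eta)\mathcal L^*+\eta\,\mathbb E\Phi+28\eta\cdot3\,\mathbb E\Phi\le(1+\varepsilon)\mathcal L^* .$$

The number of clusters is $O(bC\log n\log(1/\eta))$. Summing (4) and the cost of Lemma 7 over the groups gives the stated number of evaluations. ∎
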